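\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem 1a}
\newtheorem*{thmB}{Theorem 1b}
\newtheorem*{thmC}{Theorem 1c}
\newtheorem*{thmD}{Theorem 1d}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\bSQ}{\mathsf{bSQ}}
\newcommand{\bSGD}{\mathsf{bSGD}}
\newcommand{\NN}{\mathsf{bSGD}^{\sigma}_{\mathsf{NN}}}
\newcommand{\TM}{\mathsf{TM}}
\newcommand{\TIME}{\textsc{Time}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Proof of the Power of Differentiable Learning\\ versus PAC and SQ Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Kamath, Malach, Sandon and Srebro showed that mini-batch SGD with batch size $b$ and gradient precision $\rho$ has the power of PAC learning when $b\rho$ is small, and that of statistical query (SQ) learning when $b\rho^2$ is large. Their theorem covers general differentiable models as well as neural networks in which every weight is trained. We give a short, self-contained proof. It rests on one identity: when the model predicts $-1/2$, any statistical query is, up to an affine change, the difference of two coordinates of the clipped gradient, and the first coordinate is bounded away from zero. One gradient step therefore answers an arbitrary query and records that it has done so. The same argument serves both kinds of model, and it relaxes the condition for simulating PAC learning from $\rho<1/(8b)$ to $\rho<1/(6b)$.
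\end{abstract}

\section{Introduction}

Mini-batch stochastic gradient descent ($\bSGD$) learns from samples, but it sees them only through rounded averages. It is thus natural to compare it with $\PAC$ learning \cite{valiant}, where the learner sees the samples, and with $\SQ$ learning \cite{kearns}, where it sees approximate expectations.

Abbe and Sandon \cite{AS} showed that SGD with batches of size one, on a suitably initialized network, can emulate any polynomial-time learner. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} treated general batch sizes. They proved that $\bSGD$ can always simulate $\SQ$, that it can simulate $\PAC$ when $b\rho<1/8$, and that it does not exceed $\SQ$ when $b\rho^2$ is large.

Most of their proof is spent on making gradient descent ask queries. They pass to a restricted query model in which the two labels are handled in alternate rounds. They simulate that model by a differentiable function with smoothed queries and a separate clock. For networks they give a second construction, with its own error analysis, which splits each query into bits and attaches a subnetwork to each bit. We ask:
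\begin{center}
\textbf{Can one elementary mechanism carry out all of these simulations?}
\end{center}

\paragraph{Our Contributions.} We reprove the four-part main theorem of \cite{AKMSS}, with three simplifications.
\begin{itemize}
\item The identity in Lemma~\ref{lem:identity} answers any real-valued query in one step, using two weights. It removes the alternating model, the splitting of queries and the separate clock. It relies on gradient clipping, which is part of the definition of $\bSGD$ but which the constructions of \cite{AKMSS} do not exploit.
\item Training is analyzed once (Lemma~\ref{lem:step}). A model then only needs to have a prescribed value and prescribed derivatives. For general models this takes one formula. For networks it takes a frozen circuit and switches consisting of a single node.
\item The cost of extracting a sample is bounded by one sum over prefixes, in place of two inductions for light and heavy prefixes.
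\end{itemize}

\paragraph{Relation to Earlier Work.} The mini-batch query model, a relative of honest SQ \cite{yang}, comes from \cite{AKMSS}. So do the prefix procedure for extracting a sample and the sampling arguments behind Lemma~\ref{lem:sq} and Theorems 1b and 1c. Three devices in our network come from \cite{AS,AKMSS}: freezing a circuit on flat pieces of the activation, storing data on edges out of the constant node, and steering the output through edges that are used only once. Welper \cite{welper} also directs gradient descent by prescribing an affine function around each discrete state. Our proofs use no result from these papers.

\paragraph{Two Conventions for Rounding.} The rounding adversary may or may not be allowed to see future batches. The definition in \cite{AKMSS} allows it, and a footnote there says that the results are the same either way. We prove Theorems 1a--1c under both conventions. We prove Theorem 1d, with its stated step count, for an adversary that does not see the future. For one that does, we prove it only with $\log(8^k/\delta)$ in place of $\log(k/\delta)$. The argument of \cite{AKMSS} needs the same restriction to reach the smaller count, as Appendix~\ref{app} explains.

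\section{Learning Paradigms}

We use the setting of \cite{AKMSS}. Examples $(x,y)\in\{0,1\}^n\times\{0,1\}$ are drawn from a distribution $\D$, and a predictor $f$ has loss $\mathbb{E}_\D\,\frac12(f(x)-y)^2$. Truncating $f$ to $[0,1]$ does not increase its loss and makes the loss at most $1/2$. So we take the predictors of all sample-based and query-based methods to be $[0,1]$-valued. Throughout, $0<\delta,\tau<1$, and $[\cdot]_1$ denotes entrywise clipping to $[-1,1]$.

\paragraph{Differentiable Learning.} A \emph{differentiable model} is a function $f_w(x)$ that, for each $x$, is differentiable at almost every $w\in\mathbb{R}^p$. A $\bSGD(T,\rho,b,p,r)$ method consists of such a model, a stepsize $\gamma$, and an initial point $w^{(0)}$ determined by a uniform seed $R\in\{0,1\}^r$. In step $t=1,\dots,T$ it draws a fresh batch $S_t\sim\D^b$ and sets $w^{(t)}=w^{(t-1)}-\gamma g_t$. An adversary chooses $g_t$ subject to
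\begin{equation}\label{eq:valid}
g_t\in\rho\mathbb{Z}^p,\qquad
\Big\|g_t-\frac1b\sum_{(x,y)\in S_t}\big[(f_w(x)-y)\nabla_w f_w(x)\big]_1\Big\|_\infty\le\frac{3\rho}4
\qquad(w=w^{(t-1)}).
\end{equation}
The output is $f_{w^{(T)}}$. Note that a coordinate whose gradient is zero does not move. If a gradient in \eqref{eq:valid} does not exist, any vector in $[-1,1]^p$, or any rounding of one, is allowed. This never happens in our constructions.

A \emph{neural network} is a directed acyclic graph with inputs $x_1,\dots,x_n,1$ and one output node. Every non-input node applies an activation $\sigma$ to the weighted sum of its predecessors, and all edge weights are trained. We write $\NN$ for $\bSGD$ on a network with an efficiently computable initialization. Theorems 1a and 1d use the activation of \cite{AKMSS}:
\begin{equation}\label{eq:sigma}
\sigma(u)=\begin{cases}
-2 & u<-3,\\ u+1 & -3\le u\le-1,\\ 0 & -1<u<0,\\ u & 0\le u\le 2,\\ 2 & u>2.
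\end{cases}
\end{equation}

\paragraph{PAC and SQ Learning.} A $\PAC(m,r)$ method maps $m$ independent examples and $r$ random bits to a predictor. An $\SQ(k,\tau,r)$ method uses $r$ random bits and adaptively asks $k$ \emph{queries}, that is, functions $\phi(x,y)$ with values in $[-1,1]$. Each query receives an adversarial answer in $[-1,1]$ within $\tau$ of $\mathbb{E}_\D\phi$.

The subscript $\TM$ means that a Turing machine computes the values of the queries and of the predictor, as binary fractions, in time $\TIME\ge n$. In time-bounded statements, $\rho$ and $\tau$ are rationals of polynomial length. As in \cite{AKMSS}, evaluating a network and its gradient counts as polynomial time when $\sigma$ is polynomial-time computable.

\paragraph{Relating Classes of Methods.} An adversary is \emph{causal} if its choice in step $t$ depends only on $R,S_1,\dots,S_t$. An \emph{anticipating} adversary may use all the batches. Under either convention, $\err(\A,\D)$ is the supremum over adversaries of the expected loss of $\A$. We write $\mathcal{C}'\preceq_\delta\mathcal{C}$ if for each $\A\in\mathcal{C}$ there is $\A'\in\mathcal{C}'$ with $\err(\A',\D)\le\err(\A,\D)+\delta$ for all $\D$. Statements hold under both conventions unless we say otherwise.

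\section{Main Results: $\bSGD$ versus $\PAC$ and $\SQ$}

The following four statements are the main theorem of \cite{AKMSS}, with explicit constants. The first two show that fine precision gives exactly the power of samples.

\begin{thmA}[$\PAC$ to $\bSGD$]
Let $\rho<1/(6b)$, $T'=\lceil10m(n+1)/\delta\rceil$ and $r'=r+T'\lceil\log_2b\rceil$. Then
\[\bSGD(T',\rho,b,\,r'+2(n+2)T',\,r')\preceq_\delta\PAC(m,r).\]
For the activation \eqref{eq:sigma} and some $p'=\poly(n,m,r,\TIME,1/\rho,1/\delta)$,
\[\NN(T',\rho,b,p',r')\preceq_\delta\PAC_\TM(m,r,\TIME).\]
\end{thmA}

\begin{thmB}[$\bSGD$ to $\PAC$]
For all parameters, $\PAC(Tb,r)\preceq_0\bSGD(T,\rho,b,p,r)$. For every polynomial-time computable $\sigma$,
\[\PAC_\TM\big(Tb,r,\poly(T,b,p,r,n,\log(1/\rho))\big)\preceq_0\NN(T,\rho,b,p,r).\]
\end{thmB}

The other two show that coarse precision gives exactly the power of statistical queries.

\begin{thmC}[$\bSGD$ to $\SQ$]
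If $b\rho^2>128\log(Tp/\delta)$, then $\SQ(Tp,\rho/8,r)\preceq_\delta\bSGD(T,\rho,b,p,r)$. Under the same condition, for every polynomial-time computable $\sigma$,
\[\SQ_\TM\big(Tp,\rho/8,r,\poly(T,1/\rho,p,r,n)\big)\preceq_\delta\NN(T,\rho,b,p,r).\]
\end{thmC}

\begin{thmD}[$\SQ$ to $\bSGD$]
Let $b$ be arbitrary and $T'=k\lceil32\log(k/\delta)/(b\tau^2)\rceil$. For causal adversaries,
\[\bSGD(T',\tau/16,b,\,r+2T',\,r)\preceq_\delta\SQ(k,\tau,r),\]
and, for the activation \eqref{eq:sigma} and some $p'=\poly(k,1/\tau,r,\TIME,1/\delta)$,
\[\NN(T',\tau/16,b,p',r)\preceq_\delta\SQ_\TM(k,\tau,r,\TIME).\]
Both statements hold for anticipating adversaries with $T'=k\lceil32\log(8^k/\delta)/(b\tau^2)\rceil$.
\end{thmD}

\paragraph{Proof Outline.} Section~\ref{sec:bsq} reduces $\PAC$ and $\SQ$ to queries about fresh batches. Section~\ref{sec:sim} shows that one step of $\bSGD$ performs one round of such queries, and then concludes the proofs. We use two standard facts.
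\begin{itemize}
\item Hoeffding's inequality \cite{hoeffding}: the average of $N$ i.i.d.\ variables in $[-1,1]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/2}$.
\item A Turing machine that runs in time $t$ on inputs of a fixed length at most $t$ can be converted, in time $\poly(t)$, into a circuit of $\poly(t)$ NAND gates \cite[Chapter 6]{AB}.
\end{itemize}

\section{The Mini-Batch Statistical Query Model}\label{sec:bsq}

A $\bSQ(T,\tau,b,d,r)$ method has $r$ random bits and works in $T$ rounds. In round $t$ it chooses $d$ queries, based on its random bits and the earlier answers. It receives adversarial answers in $[-1,1]$, each within $\tau$ of the query's average over a common fresh batch $S_t\sim\D^b$. After round $T$ it outputs a predictor. Both reductions below visibly take time-bounded methods to time-bounded methods, with polynomial overhead.

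\begin{lemma}[$\PAC$ to $\bSQ$]\label{lem:pac}
If $\tau<1/b$, then $\bSQ(T',\tau,b,n+2,r')\preceq_\delta\PAC(m,r)$, with $T'$ and $r'$ as in Theorem 1a.
\end{lemma}

\begin{proof}
The batch average of a $\pm1$-valued query lies on a grid of spacing $2/b$, so any valid answer determines it. We can therefore count exactly how many examples of the batch lie in a given set, and the adversary has no influence.

View an example as a string $z\in\{0,1\}^{n+1}$. Let $p_s$ be the probability that $z$ begins with the string $s$. To extract one example, start with $s$ empty and repeat the following round.
\begin{enumerate}
\item Count the number $N$ of examples in the batch that begin with $s$. For each $i\le n+1$, count the number $N_i$ of these that have $z_i=1$.
\item If $N\ge1$, draw $J$ uniformly from $\{1,\dots,2^{\lceil\log_2N\rceil}\}$. If $N=0$ or $J>N$, the round is \emph{idle} and ends here.
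\item If $N=1$, return $(N_1,\dots,N_{n+1})$. If $N\ge2$, append the bit $\mathbf{1}\{J\le N_{|s|+1}\}$ to $s$, and return $s$ if its length is now $n+1$.
\end{enumerate}
A round uses $n+2$ queries and at most $\lceil\log_2b\rceil$ fair bits. Every visited prefix has $p_s>0$, so it is left almost surely.

\emph{The output has law $\D$.} Condition on the round not being idle, and on which positions of the batch match $s$. The matching examples are then i.i.d.\ with law $\D(\cdot\mid s)$, and $J$ is independent of them and uniform on $\{1,\dots,N\}$. If $N=1$, the returned string has law $\D(\cdot\mid s)$. If $N\ge2$, the bit $c$ is appended with probability $p_{sc}/p_s$. By downward induction on $|s|$, the output starting from $s$ has law $\D(\cdot\mid s)$.

\emph{The expected number of rounds is at most $10(n+1)$.} At prefix $s$, put
\[u_s=\Pr[N\ge1]=1-(1-p_s)^b\ge\frac{bp_s}{1+bp_s}.\]
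A round is non-idle with probability at least $u_s/2$, so a visit to $s$ lasts at most $2(1+1/(bp_s))$ rounds in expectation. Given the position of the first match, a further match has probability at most $bp_s$, so $\Pr[N\ge2]\le bp_su_s$. Hence a visit to $s$ continues to $sc$ with probability at most $\min\{1,2bp_s\}\,p_{sc}/p_s$. In particular, by induction, $s$ is visited with probability at most $p_s$. The expected number of rounds spent at $sc$ is therefore at most
\[p_{sc}\min\{1,2bp_s\}\cdot2\Big(1+\frac1{bp_{sc}}\Big)\le2p_{sc}+4p_s.\]
The right side sums to $10$ over the strings $sc$ of each length $1,\dots,n$. The empty prefix, where $N=b$, contributes at most $2$.

Now repeat the procedure until it has returned $m$ examples, which are i.i.d., and pass them to the $\PAC$ method. If this needs more than $T'$ rounds, stop and output $0$. By Markov's inequality, that happens with probability at most $\delta$.
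\end{proof}

\begin{lemma}[$\SQ$ to $\bSQ$]\label{lem:sq}
Let $q=\lceil32\log(k/\delta)/(b\tau^2)\rceil$. For causal adversaries,
\[\bSQ(kq,3\tau/8,b,1,r)\preceq_\delta\SQ(k,\tau,r).\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the power of two in $(\tau/4,\tau/2]$. Ask each query in a block of $q$ consecutive rounds. Average the answers, round to the nearest multiple of $\Delta$, and give the result to the $\SQ$ method.

Given the seed and the earlier batches, the query of a block is fixed and the block's $qb$ examples are i.i.d. By Hoeffding's inequality and a union bound, all $k$ block averages are within $\tau/4$ of their means, except with probability $2ke^{-qb\tau^2/32}\le2\delta$. In that case each answer errs by at most $3\tau/8+\tau/4+\tau/4<\tau$, and so is valid. In the exceptional case the loss is at most $1/2$.
\end{proof}

\section{Simulating Mini-Batch Statistical Queries with Differentiable Learning}\label{sec:sim}

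Suppose that $f_w(x)=-1/2$ and that $f_w(x)$ has derivative $a(x)$ in some weight. The negative clipped gradient in that weight is then $[(y+\frac12)a(x)]_1$. Two such terms can express any query.

\begin{lemma}[Two weights per query]\label{lem:identity}
For a query $\phi$, define
\[a_\phi(x)=\frac{8+3\phi(x,0)-\phi(x,1)}6,\qquad a'_\phi(x)=\frac{2-\phi(x,1)}6.\]
Then
\begin{equation}\label{eq:identity}
\phi(x,y)=4\big[(y+\tfrac12)a_\phi(x)\big]_1-4\big[(y+\tfrac12)a'_\phi(x)\big]_1-2.
\end{equation}
The first bracket lies in $[\frac13,1]$ and the second in $[0,1]$.
\end{lemma}

\begin{proof}
We have $a_\phi\in[\frac23,2]$ and $a'_\phi\in[\frac16,\frac12]$, which gives the ranges. For $y=0$ nothing is clipped, and the right side is $2(a_\phi-a'_\phi)-2=\phi(x,0)$. For $y=1$ the first bracket equals $1$ and the second is not clipped, so the right side is $2-6a'_\phi=\phi(x,1)$.
\end{proof}

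\paragraph{Registers.} Fix $\rho\le1/6$ and a $\bSQ(T,6\rho,b,d,r)$ method $\B$. We use stepsize $\gamma=1/8$ and $r+2dT$ special weights, called \emph{registers}. Register $e$ has the value
\[w_e=\tfrac14+\tfrac\rho8\,j_e,\]
where the integer $j_e$ is its \emph{content}. There are $r$ registers whose contents are the bits of the seed. For each $t\le T$ and $i\le d$ there are two more, $e(t,i)$ and $e'(t,i)$, which \emph{belong to round $t$} and start with content $0$.

A vector $j$ of contents describes a state of $\B$. The \emph{current round} is the least $t$ with $j_{e(t,1)}=0$, or $T+1$ if there is none. The answer to query $i$ of an earlier round $t'$ is read as
\begin{equation}\label{eq:decode}
\big[\,4\rho\,(j_{e(t',i)}-j_{e'(t',i)})-2\,\big]_1.
\end{equation}
The seed and these answers determine what $\B$ does in the current round $t$. From this we define a value $F(j,x)$ and slopes $\alpha_e(j,x)$.
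\begin{itemize}
\item If $t\le T$ and $\B$ asks $\phi_1,\dots,\phi_d$, set $F=-\frac12$, $\alpha_{e(t,i)}=a_{\phi_i}(x)$ and $\alpha_{e'(t,i)}=a'_{\phi_i}(x)$. All other slopes are $0$.
\item If $t=T+1$ and $\B$ outputs $h$, set $F=h(x)$. All slopes are $0$.
\end{itemize}
If the seed registers do not hold bits, set $F$ and all slopes to $0$. What we need from a model is that, for all $x$,
\begin{equation}\label{eq:need}
f_w(x)=F(j,x)\qquad\text{and}\qquad\frac{\partial f_w(x)}{\partial w_e}=\alpha_e(j,x)\ \text{ for every register }e.
\end{equation}

\begin{lemma}[One step is one round]\label{lem:step}
Suppose that before step $t\le T$ the current round is $t$, the registers of rounds $t,\dots,T$ have content $0$, and the model is differentiable and satisfies \eqref{eq:need}. Then, for every batch and every valid rounding:
\begin{enumerate}
\item among the registers, only those of round $t$ change, and they end with $0\le\rho j_e\le9/8$;
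\item the current round becomes $t+1$;
\item the answers \eqref{eq:decode} for round $t$ are within $6\rho$ of the averages of its queries over $S_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The other registers have zero gradient. For a register $e$ of round $t$, the new value of $\rho j_e$ is $-g_{t,e}$. By \eqref{eq:valid}, this is within $3\rho/4\le1/8$ of the batch average of the corresponding bracket in \eqref{eq:identity}. Since $j_e$ is an integer, the ranges in Lemma~\ref{lem:identity} give $0\le\rho j_e\le9/8$ and $j_{e(t,1)}\ge1$. Averaging \eqref{eq:identity} over $S_t$ shows that each answer errs by at most $2\cdot4\cdot3\rho/4=6\rho$.
\end{proof}

Thus, if \eqref{eq:need} holds throughout training, $T$ steps end at the predictor that $\B$ outputs on some valid answers. The answers of round $t$ are functions of $g_t$, so a causal rounding adversary induces a causal adversary for $\B$. Under either convention, the error is at most that of $\B$. It remains to build the models.

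\paragraph{Simulation by a Differentiable Model.}

\begin{lemma}[$\bSQ$ to $\bSGD$]\label{lem:model}
For $\rho\le1/6$, $\ \bSGD(T,\rho,b,r+2dT,r)\preceq_0\bSQ(T,6\rho,b,d,r)$.
\end{lemma}

\begin{proof}
The registers are the only parameters. For arbitrary $w$, let $\bar w$ be the nearest point of the grid $(\frac14+\frac\rho8\mathbb{Z})^{r+2dT}$, breaking ties in any fixed way, and let $j$ be its vector of contents. Define
\[f_w(x)=F(j,x)+\sum_e\alpha_e(j,x)\,(w_e-\bar w_e).\]
This is affine on the open cube of side $\rho/8$ centered at each grid point. So it is differentiable almost everywhere and satisfies \eqref{eq:need} on the grid, which the iterates never leave. (For an everywhere smooth model, multiply by a smooth function of $w-\bar w$ that equals $1$ near $0$ and is supported inside the open cube.)
\end{proof}

\paragraph{Simulation by a Neural Network.} Call a node \emph{flat} if its input lies in $(-\infty,-3)\cup(-1,0)\cup(2,\infty)$. No derivative passes through a flat node. An edge has zero gradient if its head is flat or its tail outputs $0$.

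\begin{lemma}[$\bSQ_\TM$ to $\NN$]\label{lem:net}
For $\rho\le1/6$, the activation \eqref{eq:sigma} and some $p'=\poly(T,d,r,1/\rho,\TIME)$,
\[\NN(T,\rho,b,p',r)\preceq_0\bSQ_\TM(T,6\rho,b,d,r,\TIME).\]
\end{lemma}

\begin{proof}
The queries and the predictor of $\B$ have at most $L=\TIME$ binary digits after the point. So we can write
\[\alpha_e(j,x)=\sum_{\ell=-L}^{3}c_\ell\,\beta_{e,\ell},\qquad c_\ell=2^\ell/6,\quad\beta_{e,\ell}\in\{0,1\}.\]
For $t\le T$, let the bit $\kappa_t$ indicate that the current round is $t$. For $-L\le\ell\le0$, let $\eta_\ell$ be the $2^\ell$ digit of $h(x)$ if the current round is $T+1$, and $0$ otherwise. All these bits are polynomial-time functions of $(j,x)$. The network has three parts, which we describe with their initial weights.

\emph{Memory.} Register $e$ is the edge from the constant input to a node $v_e$, and is the only edge into $v_e$. By Lemma~\ref{lem:step} we will always have $\frac14\le w_e\le\frac{25}{64}$, so $v_e=\sigma(w_e)=w_e$.

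\emph{Control.} Encode true and false by $2$ and $-2$. The node $\sigma(8x_i-4)$ encodes $x_i$. For $1\le i\le\lceil2/\rho\rceil$, the node
\[\sigma\Big(\tfrac{64}\rho\big(v_e-\tfrac14\big)-8i+4\Big)=\sigma\big(8(j_e-i)+4\big)\]
encodes whether $j_e\ge i$, so these nodes give $j$ in unary. The node $\sigma(4-2u-2u')$ computes the NAND of $u$ and $u'$. From such nodes, build a polynomial-size circuit for the bits $\beta_{e,\ell}$, $1-\beta_{e,\ell}$, $\kappa_t$ and $\eta_\ell$. Give each of these bits its own final node $\sigma(u+\frac32)$, where $u=\pm2$ encodes the bit. This node outputs twice the bit. All control nodes are flat.

\emph{Switches and output.} For each register $e$ that belongs to a round, and each $\ell$, add the \emph{switch} $s_{e,\ell}$. Then add the output node:
\begin{align}
s_{e,\ell}&=\sigma\Big(v_e-\tfrac12(1-\beta_{e,\ell})\Big),\label{eq:switch}\\
f_w(x)&=\sigma\Big(\sum_{e,\ell}c_\ell\big(s_{e,\ell}-\tfrac14\beta_{e,\ell}\big)-\tfrac32\sum_{t\le T}\kappa_t+\sum_\ell2^\ell\eta_\ell\Big).\label{eq:out}
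\end{align}
Each bit in these formulas stands for one edge from its control node, with half the displayed coefficient as its weight. Nodes with no path to the output can be deleted. The network has polynomial size and can be written down in polynomial time.

For each register $e$ of round $t$, we say that the edges $v_e\to s_{e,\ell}$, and the edges from $s_{e,\ell}$ and $\beta_{e,\ell}$ to the output, also belong to round $t$. So does the edge from $\kappa_t$ to the output. We prove by induction on $t$ that \emph{\eqref{eq:need} holds before step $t$, and only edges of round $t$ move in step $t$.}

Assume this for the earlier steps. By Lemma~\ref{lem:step} the current round is $t$, and the control part, which has not moved, computes its bits correctly. Each edge of an earlier round has moved at most once, by at most $\frac18\cdot\frac98=\frac9{64}$. All other edges have their initial weights. Fix $x$ and consider a switch.
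\begin{itemize}
\item If $\beta_{e,\ell}=0$, its input is $\lambda w_e-\frac12$, where $\lambda\in[\frac{55}{64},\frac{73}{64}]$ is the weight of $v_e\to s_{e,\ell}$. Since $0<\lambda w_e\le\frac{73}{64}\cdot\frac{25}{64}<\frac12$, the switch is flat and outputs $0$. Its term in \eqref{eq:out} vanishes for all nearby weights.
\item If $\beta_{e,\ell}=1$, then $e$ belongs to round $t$, so the edges involved have their initial weights. The switch has input and output $\frac14$. Its term in \eqref{eq:out} has value $0$ and derivative $c_\ell$ in $w_e$.
\end{itemize}
The output node therefore has input $-\frac32$, where $\sigma$ has value $-\frac12$ and slope $1$. No node is at a kink of $\sigma$, and $\partial f_w(x)/\partial w_e=\sum_\ell c_\ell\beta_{e,\ell}=\alpha_e(j,x)$. This proves \eqref{eq:need}.

Now take an edge that is not a register and does not belong to round $t$. If it enters a control node, its head is flat. If it enters a switch with $\beta_{e,\ell}=0$, its head is flat. If it enters a switch with $\beta_{e,\ell}=1$, it is the edge from $1-\beta_{e,\ell}$, whose tail outputs $0$. If it enters the output, its tail outputs $0$. In every case its gradient is zero for all $x$, so it does not move. Lemma~\ref{lem:step} handles the registers, and the induction is complete.

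After step $T$, all the bits $\beta_{e,\ell}$ and $\kappa_t$ are $0$, and every switch outputs $0$ as in the first case. The edges from the $\eta_\ell$ have never moved. Hence $f_w(x)=\sigma(h(x))=h(x)$.
\end{proof}

\begin{proof}[Proof of Theorems 1a and 1d]
For Theorem 1a, apply Lemma~\ref{lem:pac} with tolerance $6\rho<1/b$. For Theorem 1d, apply Lemma~\ref{lem:sq}, noting that $6\rho=3\tau/8$ when $\rho=\tau/16$. (For anticipating adversaries, use its variant in Appendix~\ref{app}.) In both cases, follow with Lemma~\ref{lem:model} for general models and Lemma~\ref{lem:net} for networks.
\end{proof}

\paragraph{The Reverse Directions.} In the next two proofs, a gradient that does not exist is replaced by $0$. For networks, both simulations run in polynomial time by back-propagation.

\begin{proof}[Proof of Theorem 1b]
Split $Tb$ examples into $T$ batches and run the method, rounding each gradient to the nearest point of $\rho\mathbb{Z}^p$. This is the behavior of one particular causal adversary.
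\end{proof}

\begin{proof}[Proof of Theorem 1c]
In each step, query the $p$ coordinates of the clipped gradient, and let $g_t$ be the answers rounded to the nearest multiples of $\rho$. Output the final model, truncated to $[0,1]$.

Fix the seed and a worst sequence of valid answers, and let $\Lambda\le\frac12$ be the resulting loss. This fixes $g_1,\dots,g_T$ and all $Tp$ queries, without reference to any batch. Now draw $S_1,\dots,S_T$. Except with probability $2Tp\,e^{-b\rho^2/128}\le2\delta$, every query of every step $t$ has its average over $S_t$ within $\rho/8$ of its mean. In that case every $g_t$ satisfies \eqref{eq:valid}, since $\rho/2+\rho/8+\rho/8=3\rho/4$. So the causal adversary that plays $g_1,g_2,\dots$ for as long as they are valid forces $\bSGD$ to have expected loss at least $(1-2\delta)\Lambda\ge\Lambda-\delta$. Average over the seed.
\end{proof}

\section{Summary and Discussion}

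Both simulations by gradient descent follow from the identity \eqref{eq:identity} and the requirement \eqref{eq:need}. The arguments of Section~\ref{sec:sim} for Lemmas~\ref{lem:step}--\ref{lem:net} hold for every sequence of batches, so they apply unchanged when one batch is reused, as in full-batch gradient descent. As in \cite{AS,AKMSS}, the initialization encodes the algorithm being simulated, and the results say nothing about the initializations used in practice. We have not addressed the batch sizes between $1/\rho$ and $(\log n)/\rho^2$, which \cite{AKMSS} left open.

\begin{thebibliography}{9}
\bibitem{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021. arXiv:2108.04190.
\bibitem{AS} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020. Full version: Polynomial-time universality and limitations of deep learning, \emph{Comm.\ Pure Appl.\ Math.}, 2023. arXiv:2001.02992.
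\bibitem{AB} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.
\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.\ ACM}, 45(6):983--1006, 1998.
\bibitem{valiant} L.~Valiant. A theory of the learnable. \emph{Comm.\ ACM}, 27(11):1134--1142, 1984.
\bibitem{welper} G.~Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.
\bibitem{yang} K.~Yang. New lower bounds for statistical query learning. \emph{J.\ Comput.\ Syst.\ Sci.}, 70(4):485--509, 2005.
\end{thebibliography}

\appendix
\section{$\SQ$ to $\bSQ$ with Anticipating Adversaries}\label{app}

Lemma~\ref{lem:sq} is the only place where we used causality. It holds for anticipating adversaries with $q=\lceil32\log(8^k/\delta)/(b\tau^2)\rceil$, by the union bound over transcripts that \cite{AKMSS} use for full batches.

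\begin{proof}
Use the same method and fix the seed. Since $2\tau/\Delta<8$, a query has at most $8$ valid answers in $\Delta\mathbb{Z}$. So at most $8^{i-1}$ different $i$th queries can follow valid answers in $\Delta\mathbb{Z}$, and this list does not depend on the batches. Except with probability $2\cdot8^ke^{-qb\tau^2/32}\le2\delta$, for every $i$, every query on the $i$th list has its average over block $i$ within $\tau/4$ of its mean. In that case, by induction on $i$, all the answers passed to the $\SQ$ method are valid, whatever the adversary does. Otherwise the loss is at most $1/2$.
\end{proof}

The original union bound over $k$ queries, in Lemma~\ref{lem:sq} and in \cite{AKMSS}, does require causality. Let $x$ be uniform on $k-1$ points. Consider a method that asks the zero query $k-1$ times, reads the signs of the answers as a subset of these points, and then asks for the probability of that subset. An anticipating adversary can make the subset equal to the set of points seen in the last block. Its empirical probability is then $1$, while its true probability is at most $qb/(k-1)$. With $q$ as in Lemma~\ref{lem:sq} and $b,\tau,\delta$ fixed, this tends to $0$ as $k$ grows. So repeating and averaging can fail. We do not know whether a different simulation achieves the smaller step count against anticipating adversaries. Both counts are polynomial, so the resulting classes of polynomially learnable problems are unaffected.

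\end{document}
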